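\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Minimax rates in the stochastic inverse problem for the exponential Radon transform with non-regular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a function of Sobolev smoothness $\beta>1$, supported in the unit disc, from noisy values of its exponential Radon transform on $n$ uniformly distributed lines. Abhishek (arXiv:2009.07131) found the minimax rates under a Kullback condition on the noise. We determine how far they improve when the noise has a known smooth positive density on an interval, behaving like the power $\alpha-1$ of the distance to each endpoint, with $0<\alpha<2$. Uniform noise has $\alpha=1$. The minimax squared error is of exact order $n^{-4(\beta^2-1)/((2\beta+1)(\alpha\beta+2))}$ at an interior point and $n^{-4\beta/(\alpha(2\beta+1)+4)}$ in $L^2$. We also show that every two-point testing bound misses the pointwise rate by a power of $n$.
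\end{abstract}

\section{Introduction}

For a real constant $\mu$, the exponential Radon transform (ERT) of a compactly supported function $f$ on $\R^2$ is
\[
T_\mu f(\theta,s)=\int_{\R}e^{\mu\tau}f(s\theta+\tau\theta^\perp)\,d\tau,\qquad \theta\in \mathrm S^1,\quad s\in\R .
\]
It models emission tomography in a uniformly attenuating body, and $T_0$ is the classical Radon transform. Its inversion by filtered backprojection (FBP) goes back to Tretiak and Metz \cite{TM}; see also Natterer \cite{Nat}.

The minimax theory of tomography began with Johnstone and Silverman \cite{JS} and Korostel\"ev and Tsybakov \cite{KT91,KT93}. Abhishek \cite{Abh} extended the results of \cite{KT91} to the ERT. For $n$ random lines and Sobolev smoothness $\beta>1$, his kernel estimator has mean squared error (MSE) and mean integrated squared error (MISE) of orders
\begin{equation}\label{old}
n^{-\frac{2\beta-2}{2\beta+1}}\qquad\text{and}\qquad n^{-\frac{2\beta}{2\beta+3}} .
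\end{equation}
These upper bounds hold for all centered noise of finite variance. The matching lower bounds need his assumption B1, which says that shifting the noise law by $v$ moves it by $O(v^2)$ in Kullback distance. No bounded noise satisfies B1. Other work treats adaptation \cite{Cav,AA}, $L^p$ losses \cite{KLP}, angular weights \cite{HH} and density estimation \cite{BS}. We know of no result that determines the rates in tomography with non-regular noise.

In direct problems such noise is well understood. A density that behaves like the power $\alpha-1$ at an endpoint, with $\alpha<2$, allows a location parameter to be estimated with error $n^{-1/\alpha}$ \cite{IH}. For a $\beta$-H\"older function of one variable the error is $n^{-\beta/(\alpha\beta+1)}$; see H\"ardle, Park and Tsybakov \cite{HPT}, Hall and Van Keilegom \cite{HVK}, and Jirak, Meister and Rei{\ss} \cite{JMR}. There the pointwise lower bound comes from testing zero against one bump. In tomography the same test suggests an MSE of order $n^{-(2\beta-2)/(\alpha\beta+1)}$.

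In this article we show that the rates \eqref{old} can be improved, but that the suggested pointwise rate is unattainable. Suppose that the noise has a known density $(1-y^2)^{\alpha-1}p_0(y)$ on $(-1,1)$, with $p_0\in C^2[-1,1]$ positive and $0<\alpha<2$. We prove that the minimax MSE at an interior point and the minimax MISE have the exact orders
\begin{equation}\label{new}
\psi_n^2=n^{-\frac{2\beta-2}{2\beta+1}\cdot\frac{2\beta+2}{\alpha\beta+2}}
\qquad\text{and}\qquad
\Psi_n^2=n^{-\frac{4\beta}{\alpha(2\beta+1)+4}} .
\end{equation}
To our knowledge both are new even for $\mu=0$. For example, take $\beta=2$ and uniform or truncated Gaussian noise. The MISE improves from $n^{-4/7}$ to $n^{-8/9}$. The MSE improves from $n^{-2/5}$ to $n^{-3/5}$, whereas the single bump suggests $n^{-2/3}$.

The main step is the pointwise lower bound. We prove that no pair of hypotheses can give it. Thus the Hellinger modulus of continuity of Donoho and Liu \cite{DL} does not give the rate here, although the functional is linear and the function class is convex and symmetric. We hide a narrow bump under a random sum of ridges through the point. The few observations that could reveal the bump are then neutralized by a shift of the ridges, chosen to vanish on the other most informative lines nearby.

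Several ingredients have precedents. Local polynomial fitting by linear programming is used for non-regular regression in \cite{JMR}. Correcting a pilot estimator by counting extreme observations is familiar from the estimation of integrals of a boundary \cite{KT93,RS}. Our ridges are localized versions of ridgelets \cite{CD}. Assouad's lemma and the method of two fuzzy hypotheses are described in \cite{Tsy}.

Section 2 gives the model and the assumptions on the noise. Section 3 collects deterministic facts about the ERT. In Section 4 we construct the estimators, and in Section 5 we prove the upper and lower bounds.

\section{Mathematical set-up and definitions}

Let $B_1$ be the closed unit disc, let $\widetilde f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and put $\|f\|_{H^\beta}^2=\int(1+|\xi|^2)^\beta|\widetilde f(\xi)|^2d\xi$. Fix $\beta>1$, $L>0$, $\mu\in\R$ and $0<\alpha<2$. As in \cite{Abh}, $H(\beta,L)$ is the class of real functions supported in $B_1$ with $\|f\|^2_{H^\beta}\le L$. By Sobolev embedding these functions are continuous, and $|T_\mu f|\le L_0$ on the class for some constant $L_0$.

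We write $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$. A point $z=(\theta,s)$ of $Z=\mathrm S^1\times[-1,1]$ stands for the line $x\cdot\theta=s$. Let $\lambda=d\theta\,ds/4\pi$ be the uniform distribution on $Z$. We observe the pairs $(z_i,Y_i)$, where
\begin{equation}\label{model}
Y_i=T_\mu f(z_i)+\epsilon_i,\qquad i=1,\dots,n .
\end{equation}
The $z_i=(\theta_i,s_i)$ are i.i.d.\ with law $\lambda$. The $\epsilon_i$ are i.i.d.\ with law $G$ and independent of the $z_i$. The law of the sample is denoted by $P_f$.

\begin{definition}
The risks of an estimator $\hat f_n$ are
\[
\mathrm{MSE}_{x}(\hat f_n,f)=E_f|\hat f_n(x)-f(x)|^2,\qquad \mathrm{MISE}(\hat f_n,f)=E_f\|\hat f_n-f\|_2^2 .
\]
The minimax risk is the infimum over all estimators of the supremum over $f\in H(\beta,L)$.
\end{definition}

\begin{definition}
The Hellinger distance is given by $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.
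\end{definition}

We use the following standard facts. The total variation distance $\mathrm{TV}$ is at most $\Hel$. The square $\Hel^2$ is jointly convex, subadditive over products and at most the Kullback distance. It does not increase when the same Markov kernel is applied to both measures.

Write $G^v$ for the translate of a law $G$ by $v$. The lower bounds need only the first of the next two assumptions.

\medskip\noindent
\textbf{Assumption N1 (random precision).} There is a random variable $W\ge0$, defined jointly with $\epsilon\sim G$, such that the conditional law $G_W$ of $\epsilon$ given $W$ satisfies
\[
\Hel^2(G_W,G_W^v)\le Wv^2\quad(v\in\R),\qquad\text{and}\qquad P(W>t)\le I_0t^{-\alpha/2}\quad(t>0)
\]
for some constant $I_0$.

\medskip\noindent
\textbf{Assumption N2 (two edges).} $G$ has the density $p(y)=(1-y^2)^{\alpha-1}p_0(y)$ on $(-1,1)$, where $p_0\in C^2[-1,1]$ is strictly positive.

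\medskip
Any other interval reduces to $(-1,1)$ by an affine change of the data. Below, $c$ and $C$ are positive constants that may depend on $\alpha,\beta,L,\mu,G$ and, in the pointwise lower bound, on the point. They never depend on $n$ or $f$.

\begin{Lemma}\label{noise}
N2 implies N1, and N1 implies $\Hel^2(G,G^v)\le C|v|^\alpha$.
\end{Lemma}

\begin{proof}
Take a smooth $\phi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\phi(2^jx)^2=1$ for $x>0$. Put $\phi_j(y)=\phi(2^j(1-y^2))$ for $j\ge0$. Under N2, $G$ is the mixture of the densities $p\phi_j^2/\pi_j$ with weights $\pi_j=\int p\phi_j^2\asymp2^{-j\alpha}$. On the support of $\phi_j$ we have $|(\phi_j\sqrt p)'|\le C2^j\sqrt p$. Hence the squared Hellinger distance between the $j$th component and its translate by $v$ is at most
\[
v^2\pi_j^{-1}\int|(\phi_j\sqrt p)'|^2\le C4^jv^2 .
\]
So N1 holds with $W=C4^j$ on the $j$th component. Under N1, convexity gives $\Hel^2(G,G^v)\le E\min(2,Wv^2)\le C|v|^\alpha$, because $\alpha<2$.
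\end{proof}

\section{The ERT in the deterministic setting}

For $0<\rho\le1$ consider the kernel of \cite{Abh} and the associated FBP operator,
\[
K_\rho(s)=\frac1\pi\int_{|\mu|}^{\sqrt{\rho^{-2}+\mu^2}}t\cos(st)\,dt,\qquad
\mathcal B_\rho g(x)=\int_Ze^{-\mu x\cdot\theta^\perp}K_\rho(x\cdot\theta-s)g(\theta,s)\,d\lambda .
\]
The Fourier transform of $K_\rho$ equals $|t|$ for $|\mu|<|t|<\sqrt{\rho^{-2}+\mu^2}$ and vanishes elsewhere. Thus $\|K_\rho\|_2^2\le C\rho^{-3}$ and $\|K_\rho\|_\infty\le C\rho^{-2}$. The Tretiak--Metz formula (\cite[Section II.6]{Nat}, \cite[proof of Theorem 1]{Abh}) says that $f_\rho=\mathcal B_\rho T_\mu f$ has Fourier transform $\one_{\{|\xi|<1/\rho\}}\widetilde f$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{bias}
\|f_\rho-f\|_\infty\le C\rho^{\beta-1},\qquad \|f_\rho-f\|_2\le C\rho^\beta\qquad(f\in H(\beta,L)).
\end{equation}

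For $0<h\le1$, use the coordinates $(\varphi,s)$ to divide $Z$ into $\lceil1/h\rceil\times\lceil1/h\rceil$ congruent rectangles. Call this partition $\mathcal Q_h$. Let $\mathcal P$ be the space of polynomials in $(\varphi,s)$ of degree at most $\beta+1/2$, and put $e_Q(g)=\min_{P\in\mathcal P}\sup_Q|g-P|$.

\begin{Lemma}\label{smooth}
For $f\in H(\beta,L)$ and $g\in L^2(Z)$,
\[
\|T_\mu f\|_{H^{\beta+1/2}(\mathrm S^1\times\R)}\le C,\qquad
\sum_{Q\in\mathcal Q_h}e_Q(T_\mu f)^2\le Ch^{2\beta-1},
\]
and $\|\mathcal B_\rho g\|_{L^2(B_1)}\le C\rho^{-1/2}\|g\|_{L^2(Z)}$. The Sobolev norm on the cylinder involves both variables.
\end{Lemma}

\begin{proof}
For a smooth weight $A(x,\varphi)$ with compact support in $x$, let $R_Af(\theta,s)=\int_{x\cdot\theta=s}Af$. For functions supported in a fixed disc and integers $k\ge0$ one has $\|\partial_s^kT_0f\|_2\le C\|f\|_{H^{k-1/2}}$ \cite[Theorem II.5.1]{Nat}. Expanding $A$ in a Fourier series in $\varphi$ gives the same bound for $R_A$ and all $f\in H^{k-1/2}(\R^2)$. Since
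\[
\partial_\varphi R_A=R_{\partial_\varphi A}-\partial_sR_{(x\cdot\theta^\perp)A},
\]
the operator $R_A$ is bounded from $H^{k-1/2}(\R^2)$ to $H^k(\mathrm S^1\times\R)$. By interpolation this holds for all real $k\ge0$. Taking $A=e^{\mu x\cdot\theta^\perp}$ near $B_1$ proves the first bound.

Let $\sigma=\beta+1/2$. The Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling give $e_Q(g)\le Ch^{\sigma-1}|g|_{\sigma,Q}$. Here $|g|_{\sigma,Q}$ is the Sobolev seminorm of order $\sigma$, in Slobodeckij form if $\sigma$ is not an integer. As $\sum_Q|g|^2_{\sigma,Q}\le C\|g\|^2_{H^\sigma}$, the second bound follows.

Finally, for $u\in L^2(B_1)$ we have $\langle\mathcal B_\rho g,u\rangle=\int_Zg\,(K_\rho\star T_{-\mu}u)\,d\lambda$, with convolution in $s$. Since $|\widetilde K_\rho(t)|\le C\rho^{-1/2}|t|^{1/2}$,
\[
\|K_\rho\star T_{-\mu}u\|_2\le C\rho^{-1/2}\|T_{-\mu}u\|_{H^{1/2}}\le C\rho^{-1/2}\|u\|_2 .\qedhere
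\]
\end{proof}

The lower bounds use functions whose ERT is concentrated near a single line. Regard $Z$ as a subset of $\R^3$ and put
\[
d(z,z')=\min(|z-z'|,|z+z'|),\qquad D(z,z')=1+d(z,z')/h .
\]
Then $d$ is a distance between unoriented lines, and $D(z,z'')\le D(z,z')D(z',z'')$. A $d$-ball of radius $t$ has $\lambda$-measure at most $Ct^2$. Summing over dyadic shells, we obtain
\begin{equation}\label{shell}
\int_ZD(z,z')^{-3}\Big(1+\frac h{d(z,z')}\Big)^{\gamma}d\lambda(z')\le C_\gamma h^2\qquad(0\le \gamma<2).
\end{equation}
We fix the integers
\[
M=\lceil3+3/\alpha\rceil,\qquad m=\lceil32/\alpha^2\rceil,\qquad r=M+\lceil\beta\rceil ,
\]
and two functions. The first is a smooth $\chi\ge0$, not identically zero, supported in $[-1/2,1/2]$. The second is $w\in C_c^\infty(-1,1)$ with $w(0)=1$ and $\int u^kw(u)\,du=0$ for $0\le k<M+m$; a suitable derivative of order $M+m$ will do.

Let $0<r_0\le1/2$ be a constant and let $R=[-1,1]\times[-4,4]$. For $V$ supported in $R$, a direction $\omega\in\mathrm S^1$ and a point $x_0$ with $|x_0|+r_0+4h\le1$, define the \emph{ridge}
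\[
V^{x_0,\omega}(x)=V(t,u),\qquad t=\frac{(x-x_0)\cdot\omega^\perp}{r_0},\quad u=\frac{(x-x_0)\cdot\omega}h .
\]
It is supported in $B_1$. A change of variables in the Fourier transform gives
\begin{equation}\label{scale}
\|V^{x_0,\omega}\|_{H^\beta}^2\le Ch^{1-2\beta}\|V\|_{H^\beta}^2 .
\end{equation}
We call $V$ \emph{oscillating} if it is smooth, supported in $R$, and $\int u^kV(t,u)\,du=0$ for all $t$ and all $0\le k<M$.

\begin{Lemma}\label{decay}
Let $V$ be oscillating and let $z_0=(\omega,x_0\cdot\omega)$. For every $z=(\theta,s)\in Z$ and every smooth $A$,
\[
\Big|\int A(\tau)V^{x_0,\omega}(s\theta+\tau\theta^\perp)\,d\tau\Big|\le C\|A\|_{C^M[-1,1]}\|V\|_{C^M}D(z,z_0)^{-M}.
\]
In particular $|T_\mu V^{x_0,\omega}(z)|\le C\|V\|_{C^M}D(z,z_0)^{-M}$.
\end{Lemma}

\begin{proof}
We can write $V=\partial_u^MU$, with $U$ supported in $R$ and $\|U\|_{C^M}\le C\|V\|_{C^M}$. Along the line $z$ the coordinates $t,u$ are affine in $\tau$, with slopes $|t'|\le1/r_0$ and $|u'|=|\theta^\perp\cdot\omega|/h$. If $u'\neq0$, then $\partial_u=(d/d\tau-t'\partial_t)/u'$ on the line. Combining $M$ integrations by parts with the trivial estimate, we bound the integral by
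\[
C\|A\|_{C^M[-1,1]}\|V\|_{C^M}\big(1+|\theta^\perp\cdot\omega|/h\big)^{-M}.
\]
It remains to bound $d(z,z_0)$ when the line meets the support of the ridge. For this we may replace $z$ by $-z$ and assume $\theta\cdot\omega\ge0$. Then $|\theta-\omega|\le\sqrt2|\theta^\perp\cdot\omega|$ and $|s-x_0\cdot\omega|\le|\theta-\omega|+4h$. Hence $d(z,z_0)\le3|\theta^\perp\cdot\omega|+4h$.
\end{proof}

In the next lemma it is essential that each distance appears only to the first power, because of the restriction $\gamma<2$ in \eqref{shell}.

\begin{Lemma}\label{interp}
Let $z=(\theta,s)$ satisfy $|\theta-\omega|\le h$ and $|s-x_0\cdot\theta|\le h$. Let $z_1,\dots,z_k\in Z$, $0\le k\le m$, be any lines with $d_j=d(z,z_j)>0$. Then there is an oscillating $V$, supported in $R_0=[-\frac12,\frac12]\times[-3,3]$ and depending measurably on the lines, such that
\[
T_\mu V^{x_0,\omega}(z)=1,\qquad T_\mu V^{x_0,\omega}(z_j)=0\quad(1\le j\le k),\qquad\|V\|_{C^r}\le C\prod_{j=1}^k\Big(1+\frac h{d_j}\Big).
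\]
\end{Lemma}

\begin{proof}
In the coordinates $(t,u)$ the line $z$ is the graph of the affine function
\[
u_z(t)=\frac{s-x_0\cdot\theta-r_0t\,\omega^\perp\cdot\theta}{h\,\omega\cdot\theta},
\]
and $|u_z|\le2$ on $[-1,1]$. Write $z_j=(\theta_j,s_j)$. The function $\ell_j=x\cdot\theta_j-s_j$ vanishes on $z_j$. It has the form
\[
\ell_j(t,u)=A_j(t)+h(\omega\cdot\theta_j)(u-u_z(t)),
\]
where the affine function $A_j$ is its restriction to $z$. Put $\delta_j=\max_{[-1,1]}|A_j|$.

We claim that $\delta_j\ge cd_j$. To see this we may assume $\theta\cdot\theta_j\ge0$. At the point $s\theta+\tau\theta^\perp$ the value of $\ell_j$ is $(s\,\theta\cdot\theta_j-s_j)+\tau\,\theta^\perp\cdot\theta_j$. The range $|t|\le1$ corresponds to a $\tau$-interval of length at least $2r_0$ in $[-1,1]$, so both coefficients are $O(\delta_j)$. The claim follows from
\[
|\theta-\theta_j|\le\sqrt2|\theta^\perp\cdot\theta_j|,\qquad |s-s_j|\le|s\,\theta\cdot\theta_j-s_j|+|\theta-\theta_j| .
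\]

Now set $P(t)=\prod_j(A_j(t)/\delta_j)$ and
\[
V_0(t,u)=\chi(t)P(t)\,w(u-u_z(t))\prod_{j=1}^k\frac{\ell_j(t,u)}{\delta_j}.
\]
This function is supported in $R_0$, and it is oscillating by the choice of $w$. Its $C^r$ norm is at most $C\prod_j(1+h/\delta_j)$. The ridge $V_0^{x_0,\omega}$ vanishes identically on each $z_j$. On $z$ it equals $\chi P^2$, so
\[
T_\mu V_0^{x_0,\omega}(z)\ge r_0e^{-|\mu|}\int\chi P^2\,dt\ge c .
\]
The last step holds because the products of at most $m$ affine functions of sup norm one on $[-1,1]$ form a compact set of nonzero polynomials. Take $V=V_0/T_\mu V_0^{x_0,\omega}(z)$.
\end{proof}

\section{Nonlinear estimators for the class $H(\beta,L)$}

Throughout this section we assume N2 and write $g=T_\mu f$ and $e_Q=e_Q(g)$.

We first estimate $g$ from the first $n_1=\lfloor n/2\rfloor$ observations. On each $Q\in\mathcal Q_h$, let $\hat P_Q\in\mathcal P$ minimize
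\[
\max\{|Y_i-P(z_i)|:\ i\le n_1,\ z_i\in Q\}.
\]
Among the minimizers we take the one of least $L^2(Q)$ norm, and we take $0$ if $Q$ contains no observation. On $Q$ let $\hat g_h$ be $\hat P_Q$ truncated to $[-L_0,L_0]$.

\begin{Lemma}\label{pilot}
For $f\in H(\beta,L)$ and $Q\in\mathcal Q_h$,
\[
E_f\sup_Q|\hat g_h-g|^2\le C\big((nh^2)^{-2/\alpha}+e_Q^2\big).
\]
Moreover, $P_f(\|\hat g_h-g\|_\infty>1/2)\le Ch^{-2}e^{-cnh^2}$ for all sufficiently small $h$.
\end{Lemma}

\begin{proof}
Divide $Q$ into a fixed number of congruent cells, so small that the oscillation of any $P\in\mathcal P$ on a cell is at most $\frac12\sup_Q|P|$. Let $\eta_Q\in[0,\infty]$ be the least $\eta$ such that every cell contains, among the first $n_1$ observations, one with $\epsilon_i\le-1+\eta$ and one with $\epsilon_i\ge1-\eta$. By N2,
\begin{equation}\label{eta}
P(\eta_Q>\eta)\le C\exp(-cnh^2\eta^\alpha)\qquad(0<\eta\le1).
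\end{equation}
Let $P_Q$ be a best approximation to $g$ on $Q$, and put $P=\hat P_Q-P_Q$. The residuals of $P_Q$ are at most $1+e_Q$ in absolute value, hence so are those of $\hat P_Q$. Therefore $|\epsilon_i-P(z_i)|\le1+2e_Q$ for the observations in $Q$.

Suppose that $\eta_Q<\infty$, and consider a cell whose closure contains a maximum point of $|P|$. If $P$ is positive there, use the observation in that cell with $\epsilon_i\le-1+\eta_Q$. Otherwise use the one with $\epsilon_i\ge1-\eta_Q$. In both cases $\frac12\sup_Q|P|\le\eta_Q+2e_Q$. It follows that
\[
\sup_Q|\hat g_h-g|\le\min(2L_0,\ 2\eta_Q+5e_Q).
\]
Both assertions now follow from \eqref{eta}, since $e_Q\le Ch^{\beta-1/2}$ by Lemma \ref{smooth}.
\end{proof}

For pointwise estimation we correct this pilot by means of its residuals. For uniform noise the function $S(y)=2\,\mathrm{sign}(y)\one_{\{|y|>1\}}$ satisfies $ES(\epsilon+v)=v$ and $ES(\epsilon+v)^2=2|v|$ for $|v|\le2$. It thus estimates a small shift without bias and with small variance. The next lemma provides such a function in general.

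\begin{Lemma}\label{score}
For $0<a\le1/2$ there is a function $S_a$, depending only on $a$ and $G$, such that $\|S_a\|_\infty\le C/a$ and
\[
ES_a(\epsilon+v)=v,\qquad ES_a(\epsilon+v)^2\le Ca^{-\alpha}(a^2+v^2)\qquad(|v|\le1/2).
\]
\end{Lemma}

\begin{proof}
Let $q(u)=p(1-u)$ be the density of $1-\epsilon$. On $(0,1]$ it equals $u^{\alpha-1}q_0(u)$ with $q_0\in C^2[0,1]$ positive. For $0\le u\le1$,
\[
(q\star u_+^{1-\alpha})(u)=u\,b(u),\qquad b(u)=\int_0^1\tau^{\alpha-1}(1-\tau)^{1-\alpha}q_0(u\tau)\,d\tau .
\]
Here $b\in C^2[0,1]$ and $b(0)>0$. By Taylor's formula, $ub=u_+\star(b(0)\delta+(ub)'')$ on $[0,1]$, where $\delta$ is the Dirac mass. The Neumann series shows that the second factor has a convolution inverse $b(0)^{-1}\delta+b_1$ on $[0,1]$, with $b_1$ bounded. Define $k=u_+^{1-\alpha}\star(b(0)^{-1}\delta+b_1)$ on $(0,1]$ and $k=0$ elsewhere. Then
\[
|k(u)|\le Cu^{1-\alpha}\quad(u>0),\qquad (q\star k)(u)=u_+\quad(u\le1).
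\]

Fix a smooth $\zeta$ that vanishes on $(-\infty,-1]$ and satisfies $\zeta(v)+\zeta(-v)=1$. Put $\zeta_a(v)=v\zeta(v/a)$ and $A_+=k\star\zeta_a''$. The function $\zeta_a''$ is supported in $[-a,a]$ and bounded by $C/a$. Hence $A_+$ is supported in $[-a,1+a]$, and $|A_+(y)|\le C(a+|y|)^{1-\alpha}$. For $|v|\le1/2$,
\[
EA_+(\epsilon+v-1)=(q\star k\star\zeta_a'')(v)=(u_+\star\zeta_a'')(v)=\zeta_a(v).
\]
The variable $A_+(\epsilon+v-1)$ vanishes unless its argument lies in $[-a,v]$, which has probability at most $C(a+|v|)^\alpha$. Its second moment is therefore at most
\[
C(a+|v|)^\alpha\max\{a^{2-2\alpha},(a+|v|)^{2-2\alpha}\}\le Ca^{-\alpha}(a+|v|)^2 .
\]
Construct $A_-$ in the same way from the law of $-\epsilon$, and put $S_a(y)=A_+(y-1)-A_-(-y-1)$. Then $ES_a(\epsilon+v)=\zeta_a(v)-\zeta_a(-v)=v$.
\end{proof}

For the pointwise problem we use the scales
\begin{equation}\label{scales}
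h=n^{-\frac1{\alpha\beta+2}},\qquad a=h^\beta,\qquad\rho=h^{\frac{2\beta+2}{2\beta+1}} .
\end{equation}
They satisfy $\rho\le h$ and
\begin{equation}\label{rel}
nh^2a^\alpha=1,\qquad \frac{a^{2-\alpha}}n=a^2h^2=\rho^{2\beta+1},\qquad\rho^{\beta-1}=\psi_n .
\end{equation}
The pointwise estimator is
\[
f_n^*(x)=\mathcal B_\rho\hat g_h(x)+\frac1{n-n_1}\sum_{i>n_1}e^{-\mu x\cdot\theta_i^\perp}K_\rho(x\cdot\theta_i-s_i)\,S_a\big(Y_i-\hat g_h(z_i)\big).
\]
For the integrated risk no correction is needed, and we take
\begin{equation}\label{h2}
f_n^{**}=\one_{B_1}\mathcal B_h\hat g_h\qquad\text{with}\qquad h=n^{-\frac2{\alpha(2\beta+1)+4}} .
\end{equation}
For this second choice of $h$ we have $(nh^2)^{-2/\alpha}=h^{2\beta+1}$ and $h^\beta=\Psi_n$.

\section{Optimality of the estimators}

The sequences $\psi_n$ and $\Psi_n$ are those of \eqref{new}. We begin with the upper bounds.

\begin{theorem}\label{ub1}
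In model \eqref{model}, assume N2. Then for all large $n$,
\[
\sup_{x\in B_1}\ \sup_{f\in H(\beta,L)}\mathrm{MSE}_x(f_n^*,f)\le C\psi_n^2 .
\]
\end{theorem}

\begin{proof}
Let $\Omega=\{\|\hat g_h-g\|_\infty\le1/2\}$. The error $|f_n^*(x)-f(x)|$ is always bounded by a power of $n$, while $nh^2$ is a positive power of $n$. By Lemma \ref{pilot}, the complement of $\Omega$ contributes $o(\psi_n^2)$ to the risk.

Condition on the first $n_1$ observations, and suppose that $\Omega$ holds. By Lemma \ref{score} the conditional mean of $f_n^*(x)$ is
\[
\mathcal B_\rho\hat g_h(x)+\mathcal B_\rho(g-\hat g_h)(x)=f_\rho(x),
\]
and its conditional variance is at most
\[
\frac C{na^\alpha}\int_ZK_\rho(x\cdot\theta-s)^2\big(a^2+|\hat g_h-g|^2\big)\,d\lambda .
\]
The integral of $K_\rho(x\cdot\theta-s)^2$ is at most $C\rho^{-3}$ over $Z$, and at most $Ch\rho^{-3}$ over any single $Q\in\mathcal Q_h$. By Lemmas \ref{pilot} and \ref{smooth} and by \eqref{rel}, the expectation of the last display is at most
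\[
\frac C{na^\alpha\rho^3}\Big(a^2+h\sum_Qe_Q^2\Big)\le\frac{Ca^{2-\alpha}}{n\rho^3}=C\rho^{2\beta-2}.
\]
By \eqref{bias} the squared bias satisfies the same bound.
\end{proof}

\begin{theorem}\label{ub2}
In model \eqref{model}, assume N2. Then for all large $n$,
\[
\sup_{f\in H(\beta,L)}\mathrm{MISE}(f_n^{**},f)\le C\Psi_n^2 .
\]
\end{theorem}

\begin{proof}
With $h$ as in \eqref{h2}, Lemmas \ref{pilot} and \ref{smooth} give
\[
E_f\|\hat g_h-g\|_{L^2(Z)}^2\le C(nh^2)^{-2/\alpha}+Ch^2\sum_Qe_Q^2\le Ch^{2\beta+1}.
\]
By Lemma \ref{smooth} and \eqref{bias}, the risk is at most $Ch^{-1}h^{2\beta+1}+Ch^{2\beta}$.
\end{proof}

We now come to the main lower bound. The point must be interior, since every function in the class vanishes on the unit circle.

\begin{theorem}\label{lb1}
In model \eqref{model}, assume N1 and let $|x_0|<1$. Then
\[
\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in H(\beta,L)}\psi_n^{-2}\,\mathrm{MSE}_{x_0}(\hat f_n,f)>0 .
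\]
\end{theorem}

\begin{proof}
Let $h,a,\rho$ be as in \eqref{scales}, let $r_0=(1-|x_0|)/2$, and let $n$ be large. A small constant $\kappa\in(0,1)$ will be chosen at the end. The constants $C$ do not depend on it.

\medskip\noindent\emph{Step 1: two priors.}
Let $(\phi_l)_{l\in\mathbb Z^2}$ be the real trigonometric orthonormal basis of $L^2(R)$, indexed by frequency. Let $\eta$ be smooth, supported in the interior of $R$, and equal to $1$ on $R_0$. With independent standard normal variables $\xi_l$, put
\[
X=\eta\sum_l(1+|l|)^{-r}\xi_l\phi_l .
\]
Since $r>\beta+1$, we have $E\|X\|_{H^\beta}^2<\infty$. Adding to $X$ a smooth $V$ supported in $R_0$ amounts to shifting each $\xi_l$ by $(1+|l|)^r\langle V,\phi_l\rangle$. Hence
\begin{equation}\label{CM}
\Hel^2\big(\mathrm{law}(X),\mathrm{law}(X+V)\big)\le\frac12\sum_l(1+|l|)^{2r}\langle V,\phi_l\rangle^2\le C\|V\|_{C^r}^2 .
\end{equation}

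Take equally spaced directions $\omega_k$, $1\le k\le\lceil2\pi/h\rceil$. Let $X_k$ be independent copies of $X$, independent of the lines and the noise. Fix a smooth $\eta_0$ supported in $B_1$ with $\eta_0(0)=1$. Define a random function and a bump by
\[
F=\kappa a\sum_kX_k^{x_0,\omega_k},\qquad f_1(x)=\Delta\,\eta_0\Big(\frac{x-x_0}\rho\Big),\qquad\Delta=\kappa^2\rho^{\beta-1}.
\]
Both are supported in $B_1$. The summands of $F$ are independent and centered. Thus \eqref{scale} and scaling give
\[
E\|F\|_{H^\beta}^2\le C\kappa^2,\qquad EF(x_0)^2\le C\kappa^2h^{2\beta-1},\qquad\|f_1\|_{H^\beta}\le C\kappa^2 .
\]
Note that $\Delta^2=\kappa^4h^{2\beta-1-3/(2\beta+1)}$. By Markov's inequality, for small $\kappa$ the event
\[
\Omega=\big\{F\in H(\beta,L),\ F+f_1\in H(\beta,L),\ |F(x_0)|\le\Delta/4\big\}
\]
satisfies
\begin{equation}\label{Om}
P(\Omega^c)\le C\kappa^2+o(1).
\end{equation}
Also $|T_\mu f_1|\le C\kappa^2\rho^\beta\one_{\{|s-x_0\cdot\theta|\le\rho\}}$, and so
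\begin{equation}\label{bump}
\int_Z(T_\mu f_1)^2d\lambda\le C\kappa^4\rho^{2\beta+1}=C\kappa^4a^2h^2 .
\end{equation}
Let $\bar P_0$ and $\bar P_1$ be the laws of the sample when $f=F$ and $f=F+f_1$, averaged over $F$. In Steps 2 and 3 we prove that $\mathrm{TV}(\bar P_0,\bar P_1)\le C\kappa$.

\medskip\noindent\emph{Step 2: the cost of neutralizing one observation.}
Let $W_i$ be the variable attached to $\epsilon_i$ by N1, and put $\nu_i=a^2W_i$. By \eqref{rel},
\begin{equation}\label{tail}
P(\nu_i>t)\le\frac{I_0\,t^{-\alpha/2}}{nh^2}\qquad(t>0).
\end{equation}
Write $d_{ij}=d(z_i,z_j)$ and $D_{ij}=D(z_i,z_j)$. Almost surely $d_{ij}>0$ for $i\ne j$. Fix $i$, and give each $j\ne i$ the mark
\[
y_{ij}=\nu_jD_{ij}^{-6/\alpha}.
\]
Among the indices with mark greater than $1$, let $J_i$ consist of the $m$ with the largest marks, or of all of them if there are fewer than $m$. Ties are broken by index. Define
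\[
N_i=1+\sum_{j\ne i}\one_{\{\nu_j>1\}}D_{ij}^{-3},\qquad
\Pi_i=\prod_{j\in J_i}\Big(1+\frac h{d_{ij}}\Big),\qquad
\Lambda_i=1+\sum_{j\notin J_i\cup\{i\}}y_{ij},
\]
and $\Gamma_i=N_i\Pi_i^2\Lambda_i\ge1$. Observe that $\Gamma_i$ does not involve $W_i$. We claim that
\begin{equation}\label{moment}
E\big[\Gamma_i^{1-\alpha/2}\,\big|\,z_i\big]\le C .
\end{equation}

In the rest of this step all probabilities are conditional on $z_i$. We use twice the fact that a sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $Ee^\Sigma\le\exp((e-1)E\Sigma)$. By \eqref{tail} and \eqref{shell}, $EN_i\le C$. So every moment of $N_i$ is bounded.

Next, $P(y_{ij}>t\mid z_j)\le I_0t^{-\alpha/2}D_{ij}^{-3}/(nh^2)$. For $0\le\gamma<2$, independence and \eqref{shell} give
\[
E\Pi_i^\gamma\le\prod_{j\ne i}\Big(1+E\big[\one_{\{y_{ij}>1\}}(1+h/d_{ij})^\gamma\big]\Big)\le\exp(I_0C_\gamma).
\]

Finally, $\sum_{j\ne i}P(y_{ij}>t)\le Ct^{-\alpha/2}$ for all $t>0$. Let $t\ge1$. The probability that more than $m$ marks exceed $t$ is at most $(Ct^{-\alpha/2})^{m+1}$. Outside that event,
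\[
\Lambda_i\le1+t\Sigma_t,\qquad\text{where}\quad\Sigma_t=\sum_{j\neq i}\min(y_{ij}/t,1).
\]
Here $E\Sigma_t\le Ct^{-1}\int_0^t\tau^{-\alpha/2}d\tau\le C$. Consequently
\[
P(\Lambda_i>1+t^2)\le Ct^{-\alpha(m+1)/2}+Ce^{-t}.
\]
Since $\alpha(m+1)/4>8/\alpha$, this gives $E\Lambda_i^{8/\alpha}\le C$. Now apply H\"older's inequality with the exponents $\frac{4-\alpha}{4-2\alpha}$ and $\frac{4-\alpha}\alpha$, and use $N_i\Lambda_i\ge1$:
\[
E\Gamma_i^{1-\alpha/2}\le\big(E\Pi_i^{2-\alpha/2}\big)^{\frac{4-2\alpha}{4-\alpha}}\big(E(N_i\Lambda_i)^{4/\alpha}\big)^{\frac\alpha{4-\alpha}} .
\]
The last factor is bounded by the Cauchy--Schwarz inequality. This proves \eqref{moment}.

\medskip\noindent\emph{Step 3: shifting the ridges.}
Condition on $\mathcal G=\sigma(z_i,W_i:i\le n)$. The noise variables remain independent, now with laws $G_{W_i}$, and the law of $F$ is unchanged. Put
\[
b_i=T_\mu f_1(z_i),\qquad\mathcal I=\{i:\ b_i\ne0,\ \nu_i>\Gamma_i\}.
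\]
For $i\in\mathcal I$ let $\omega_{k(i)}$ be a direction nearest to $\theta_i$. Then $|\theta_i-\omega_{k(i)}|\le h$ and $|s_i-x_0\cdot\theta_i|\le\rho\le h$. Apply Lemma \ref{interp} to the line $z_i$ and the lines $z_j$, $j\in J_i$. Call the result $V_i$, and put $g_i=T_\mu V_i^{x_0,\omega_{k(i)}}$. The line $z_i$ is within distance $3h$ of $(\omega_{k(i)},x_0\cdot\omega_{k(i)})$. Together with Lemma \ref{decay} this gives
\begin{equation}\label{gi}
\|V_i\|_{C^r}\le C\Pi_i,\qquad g_i(z_i)=1,\qquad|g_i(z_j)|\le C\Pi_iD_{ij}^{-M}\one_{\{j\notin J_i\}} .
\end{equation}
Define the $\mathcal G$-measurable function
\[
\Phi=\sum_{i\in\mathcal I}b_iV_i^{x_0,\omega_{k(i)}} .
\]
We compare $f=F$ with $f=F+\Phi$ through the law of the prior. We compare $f=F+\Phi$ with $f=F+f_1$ through the law of the noise, for each value of $F$. The triangle inequality gives
\[
\Hel^2\big(\bar P_0(\cdot\mid\mathcal G),\bar P_1(\cdot\mid\mathcal G)\big)\le2\mathcal E_1+2\mathcal E_2,
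\]
where
\[
\mathcal E_1=\Hel^2\big(\mathrm{law}(F),\mathrm{law}(F+\Phi\mid\mathcal G)\big),\qquad
\mathcal E_2=a^{-2}\sum_{j=1}^n\nu_j\big(b_j-T_\mu\Phi(z_j)\big)^2 .
\]

Every $i'\in\mathcal I$ has $\nu_{i'}>1$, so
\begin{equation}\label{Ni}
\sum_{i'\in\mathcal I}D_{ii'}^{-3}\le N_i\qquad(i\in\mathcal I).
\end{equation}
If $k(i')=k(i)$, then $D_{ii'}\le7$. Hence at most $CN_i$ indices of $\mathcal I$ share the direction of $i$. By \eqref{CM}, \eqref{gi} and the Cauchy--Schwarz inequality,
\[
\mathcal E_1\le\frac C{\kappa^2a^2}\sum_k\Big\|\sum_{i\in\mathcal I:\,k(i)=k}b_iV_i\Big\|_{C^r}^2
\le\frac C{\kappa^2a^2}\sum_{i\in\mathcal I}b_i^2N_i\Pi_i^2\le\frac C{\kappa^2a^2}\sum_{i\in\mathcal I}b_i^2\Gamma_i .
\]

For $\mathcal E_2$ we use $g_i(z_i)=1$ to write
\[
b_j-T_\mu\Phi(z_j)=b_j\one_{\{j\notin\mathcal I\}}-\sum_{i\in\mathcal I\setminus\{j\}}b_ig_i(z_j).
\]
From $D_{ii'}\le D_{ij}D_{i'j}$ and \eqref{Ni} we get $\sum_{i'\in\mathcal I}D_{i'j}^{-3}\le N_iD_{ij}^3$ for every $i\in\mathcal I$. The Cauchy--Schwarz inequality with weights $D_{ij}^{-3}$ therefore gives
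\[
\Big(\sum_{i\in\mathcal I\setminus\{j\}}b_ig_i(z_j)\Big)^2\le\sum_{i\in\mathcal I\setminus\{j\}}b_i^2N_iD_{ij}^6\,g_i(z_j)^2 .
\]
Multiply by $\nu_j$ and sum over $j$. By \eqref{gi}, and because $2M-6\ge6/\alpha$, the result is at most
\[
C\sum_{i\in\mathcal I}b_i^2N_i\Pi_i^2\sum_{j\notin J_i\cup\{i\}}\nu_jD_{ij}^{6-2M}\le C\sum_{i\in\mathcal I}b_i^2\Gamma_i .
\]
For $i\in\mathcal I$ we have $\Gamma_i=\min(\nu_i,\Gamma_i)$. For $j\notin\mathcal I$ we have $b_j^2\nu_j=b_j^2\min(\nu_j,\Gamma_j)$. Altogether,
\[
\mathcal E_1+\mathcal E_2\le\frac C{\kappa^2a^2}\sum_{i=1}^nb_i^2\min(\nu_i,\Gamma_i).
\]
The variable $\nu_i$ is independent of $(z_i,\Gamma_i)$. Integrating \eqref{tail} from $0$ to $\Gamma_i$ and using \eqref{moment}, we obtain $E[\min(\nu_i,\Gamma_i)\mid z_i]\le C/(nh^2)$. By convexity and \eqref{bump},
\[
\mathrm{TV}(\bar P_0,\bar P_1)^2\le 2E(\mathcal E_1+\mathcal E_2)\le\frac C{\kappa^2a^2h^2}\int_Z(T_\mu f_1)^2d\lambda\le C\kappa^2 .
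\]

\medskip\noindent\emph{Step 4: conclusion.}
By this bound and \eqref{Om}, we can fix $\kappa$ so that $\mathrm{TV}(\bar P_0,\bar P_1)\le1/4$ and $P(\Omega^c)\le1/8$ for large $n$. For any estimator,
\[
\bar P_0\big(\hat f_n(x_0)\ge\Delta/2\big)+\bar P_1\big(\hat f_n(x_0)<\Delta/2\big)\ge3/4 .
\]
So under one of the two priors, with probability at least $3/8-1/8$, the event $\Omega$ holds and $|\hat f_n(x_0)-f(x_0)|\ge\Delta/4$. On $\Omega$ the function $f$ belongs to $H(\beta,L)$. The maximum risk is therefore at least $\Delta^2/64=\kappa^4\psi_n^2/64$.
\end{proof}

\begin{remark}
By Lemma \ref{noise} and Theorems \ref{ub1} and \ref{lb1}, under N2 the minimax MSE at every interior point has exact order $\psi_n^2$, and $f_n^*$ attains it.
\end{remark}

\begin{theorem}\label{lb2}
In model \eqref{model}, assume N1. Then
\[
\liminf_{n\to\infty}\ \inf_{\hat f_n}\ \sup_{f\in H(\beta,L)}\Psi_n^{-2}\,\mathrm{MISE}(\hat f_n,f)>0 .
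\]
\end{theorem}

\begin{proof}
Let $h$ be as in \eqref{h2}, let $r_0=1/2$, and let $V(t,u)=\chi(t)w(u)$. Take a square grid of mesh $Bh$ in the set $0\le\varphi\le\pi/2$, $|s|\le1/4$, where $B$ is a large constant. Denote its points by $\bar z_k=(\omega_k,\bar s_k)$, $1\le k\le N$, and put $u_k=V^{\bar s_k\omega_k,\omega_k}$.

To estimate $\langle u_k,u_l\rangle$, integrate first along the lines $(\omega_l,s)$ with $|s-\bar s_l|\le h$. On each of them $u_l$ is a weight with bounded $C^M$ norm, so Lemma \ref{decay} gives
\begin{equation}\label{gram}
|\langle u_k,u_l\rangle|\le Ch\,D(\bar z_k,\bar z_l)^{-M}.
\end{equation}
The diagonal entries of this Gram matrix equal $r_0h\|V\|_2^2$. The off-diagonal entries in any row have absolute sum at most $ChB^{-M}$. We fix $B$ so large that
\begin{equation}\label{riesz}
ch\sum_kt_k^2\le\Big\|\sum_kt_ku_k\Big\|_2^2\le Ch\sum_kt_k^2\qquad(t\in\R^N).
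\end{equation}
Then $N\asymp h^{-2}$. For $b\in\{0,1\}^N$ and a small constant $\kappa$, put
\[
f_b=\kappa h^{\beta+1/2}\sum_kb_ku_k .
\]
A derivative of $u_k$ of order $j\le\lceil\beta\rceil$, multiplied by $h^j$, is again a ridge with an oscillating profile of bounded $C^M$ norm. So \eqref{gram} and the upper bound in \eqref{riesz} hold for these functions too. Hence $\|f_b\|_{H^j}^2\le C\kappa^2h^{2\beta-2j}$ for $j=0$ and $j=\lceil\beta\rceil$. By interpolation $\|f_b\|_{H^\beta}\le C\kappa$, so $f_b\in H(\beta,L)$ for small $\kappa$.

Suppose that $b$ and $b'$ differ only in the $k$th coordinate. By Lemmas \ref{noise} and \ref{decay}, \eqref{shell} and $\alpha M\ge3$,
\[
\Hel^2(P_{f_b},P_{f_{b'}})\le Cn\int_Z|\kappa h^{\beta+1/2}T_\mu u_k|^\alpha d\lambda\le C\kappa^\alpha nh^{\alpha(\beta+1/2)+2}=C\kappa^\alpha .
\]
This is at most $1$ for small $\kappa$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, every estimator of $b$ then has maximal expected Hamming error at least $cN$. Given $\hat f_n$, let $\hat b$ minimize $\|\hat f_n-f_{\hat b}\|_2$. By \eqref{riesz},
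\[
\|\hat f_n-f_b\|_2^2\ge\frac14\|f_{\hat b}-f_b\|_2^2\ge c\kappa^2h^{2\beta+2}\sum_k|\hat b_k-b_k| .
\]
The maximum risk is thus at least $c\kappa^2h^{2\beta}=c\kappa^2\Psi_n^2$.
\end{proof}

\begin{remark}
By Lemma \ref{noise} and Theorems \ref{ub2} and \ref{lb2}, under N2 the minimax MISE has exact order $\Psi_n^2$, and $f_n^{**}$ attains it.
\end{remark}

The pointwise lower bounds in \cite{KT91,Abh} use two hypotheses. Our last theorem shows that under N2 this method cannot reach $\psi_n$, whichever pair is chosen.

\begin{theorem}\label{two}
In model \eqref{model}, assume N2. There is $c_0=c_0(\alpha,\beta)>0$ with the following property. If $0<\delta<1$ and $f_0,f_1\in H(\beta,L)$ satisfy $\mathrm{TV}(P_{f_0},P_{f_1})\le1-\delta$, then
\[
\|f_1-f_0\|_\infty\le C_\delta\,n^{-c_0}\psi_n .
\]
\end{theorem}

\begin{proof}
Here the constants may depend on $\delta$. Put $f=f_1-f_0$ and $g=T_\mu f$, and let $h,a$ be as in \eqref{scales}. The Hellinger affinity of the two samples is at least $\delta$. So the squared Hellinger distance for one observation is at most $C/n$. For $|v|\le2L_0$ the law $G^v$ gives mass at least $c|v|^\alpha$ to the complement of $[-1,1]$, and thus $\Hel^2(G,G^v)\ge c|v|^\alpha$. It follows that $\int_Z|g|^\alpha d\lambda\le C/n$. Define
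\[
U(\theta)=\sup_s|g(\theta,s)|,\qquad I(\theta)=\int|g(\theta,s)|^\alpha ds,\qquad N(\theta)=\|g(\theta,\cdot)\|_{H^{\beta+1/2}(\R)} .
\]
Then $\int I\,d\theta\le C/n$, and $\int N^2d\theta\le C$ by Lemma \ref{smooth}.

Let $\widetilde g$ be the Fourier transform of $g$ in $s$. Split the integral below at the optimal frequency, apply the Cauchy--Schwarz inequality to both parts, and use $\|g(\theta,\cdot)\|_2^2\le U^{2-\alpha}I$. This gives
\begin{equation}\label{GN}
\int|t|^j|\widetilde g(\theta,t)|\,dt\le C\big(U^{2-\alpha}I\big)^{\frac{\beta-j}{2\beta+1}}N^{\frac{2j+1}{2\beta+1}}\qquad(j=0,1).
\end{equation}
The case $j=0$ yields $U^{\alpha\beta+1}\le CI^\beta N$. With $q_1=\frac{2(\alpha\beta+1)}{2\beta+1}<2$, H\"older's inequality then gives
\[
\|U\|_{q_1}\le Cn^{-\beta/(\alpha\beta+1)} .
\]
This is smaller than $a=n^{-\beta/(\alpha\beta+2)}$ by a power of $n$.

All $L^q$ quasi-norms are equivalent on $\mathcal P$. So for $Q\in\mathcal Q_h$,
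\[
\sup_Q|g|\le Ce_Q(g)+C\Big(h^{-2}\int_Q|g|^\alpha d\lambda\Big)^{1/\alpha}\le C(e_Q(g)+a).
\]
Hence $\|U\|_2^2\le Ca^2+Ch\sum_Qe_Q(g)^2\le Ca^2$. By H\"older's inequality, for each $0<q<2$ there is $c_1=c_1(q,\alpha,\beta)>0$ with $\|U\|_q\le Cn^{-c_1}a$. We use this for $q=\frac{2(2-\alpha)(\beta-1)}{2\beta+1}$, which is less than $2$.

Letting the bandwidth tend to zero in the FBP formula shows that $\|f\|_\infty\le C\iint|t||\widetilde g|\,dt\,d\theta$. By \eqref{GN} with $j=1$ and H\"older's inequality,
\[
\|f\|_\infty\le C\Big(\int U^q\Big)^{\frac12}\Big(\int I\Big)^{\frac{\beta-1}{2\beta+1}}\Big(\int N^2\Big)^{\frac3{2(2\beta+1)}}
\le Cn^{-c_1q/2}\Big(\frac{a^{2-\alpha}}n\Big)^{\frac{\beta-1}{2\beta+1}} .
\]
By \eqref{rel} the last factor is $\psi_n$.
\end{proof}

\begin{remark}
Both estimators use $\alpha$, $\beta$ and $L$, and $f_n^*$ also uses the noise density. The proof of Lemma \ref{noise} shows equally that the Gamma law of shape $\alpha$ satisfies N1. Theorems \ref{lb1} and \ref{lb2} therefore cover one-sided noise such as exponential noise. Our upper bounds use both edges of the density, and we do not claim them in the one-sided case.
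\end{remark}

\end{document}
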